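\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lt}{\mathbb{L}}
\newcommand{\ep}{\varepsilon}

\title{Repeated Neighbor Selection in Directed Networks:\\
A Tight Exponential Bound for Generic Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The following-the-slower-neighbor rule accelerates a directed leader-follower network by letting each agent keep only those neighbors whose states change more slowly than its own. This paper examines what happens when the rule is repeated. In each round, the agents measure their limiting relative rates of change on the current network and choose again among all their original neighbors. We consider continuous-time dynamics on strongly connected networks of $n$ agents, with generic weights and a generic state at the start of each round. In the worst case, $\Theta(2^n)$ rounds are needed to reach the best convergence rate attainable by deleting links. With one leader and $n\ge5$, the worst case lies between $3\cdot2^{n-5}$ and $2^{n-1}$. The upper bound charges each round to a different subset of agents. The lower bound comes from an explicit dense network, with widely spread weights of polynomial bit length, on which the agents run a binary counter with one agent per bit. While they count, the convergence rate stays below the optimum by any prescribed factor. Finally, under the same assumptions, we show that if no agent may add and drop links in the same round, then $2|\E|+n+1$ rounds suffice, where $|\E|$ is the number of links.
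\end{abstract}

\section{Introduction}

The speed at which a diffusively coupled network tracks an external input depends on which of its links are in use, and deleting links can increase it. Shao et al.~\cite{shao} exploited this on undirected networks through the \emph{following the slower neighbor} (FSN) rule. Each agent compares its own rate of change with that of each neighbor and keeps the neighbor only if the neighbor is slower. Pan et al.~\cite{pan} extended the rule to directed networks. They showed that the input still reaches every agent and that the convergence rate does not decrease.

In both works the rule is applied once for a given set of leaders. However, the reduced network has dynamics of its own, and a discarded neighbor may be slower on it than the agent that discarded it. The agents need no new kind of measurement to notice this and select again. This paper asks \emph{how many rounds of neighbor selection a directed network needs before it is as fast as its links allow.}

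Repeated selection is a form of Howard's policy iteration \cite{howard}. Its closest relatives are the greedy method for optimizing the dominant eigenvalue of a matrix whose rows are chosen independently \cite{greedy,metzler}, and policy iteration for PageRank optimization by edge selection \cite{csaji,pagerank}. In light of these works, it is to be expected that a fixed point of the rule is optimal. They do not determine the worst-case number of rounds.

For Markov decision processes with $n$ states and $k$ actions per state, policy iteration takes $O(k^n/n)$ steps \cite{upper}. An agent here has up to $2^{n-1}$ actions, so a bound of this form is weaker than the count $n!$ of orderings of the agents. In the other direction, Fearnley \cite{fearnley}, building on Friedmann \cite{friedmann}, proved a lower bound of order $2^{n/7}$. Zhong and Ye \cite{zhongye} recently obtained $\exp(\Omega(n))$ for deterministic processes with two actions per state. These constructions use compulsory transitions, rewards attached to actions, and a specially chosen initial policy. Neighbor selection has none of these. Every link is optional, the process starts from the full network, and all later networks are acyclic. One might therefore expect it to finish quickly.

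\emph{Contributions.} This paper determines the worst-case number of rounds up to a constant factor. The results concern continuous-time dynamics on strongly connected networks, with generic weights and generic states, as specified in Assumptions 1--3 below.

First, we show that fewer than $2^n$ rounds suffice to reach the optimal convergence rate, and that $2^{n-1}$ suffice if there is one leader (Theorem~\ref{thm:upper}). This bound does not depend on the weights or on the number of links. Second, for every $n\ge5$ and every integer $K\ge2$, we construct a network with one leader on which the rate stays at or below $1/K$ of the optimum until round $3\cdot2^{n-5}$ (Theorem~\ref{thm:lower}). This is the main result. For one leader, the two bounds differ by the factor $16/3$. Third, we show that the delay disappears if agents do not add and drop links in the same round. The number of rounds is then linear in the number of links (Theorem~\ref{thm:fix}).

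The lower bound borrows two ideas from \cite{friedmann}: simulating a binary counter, and delaying the higher bits by making them pass through a ``deceleration lane''. To match the upper bound, we can afford only a constant number of agents besides the bits. The bits that are already set therefore serve as the lane, and the same agents also carry out the reset.

Notation is collected in \S\ref{sec:prelim}, and \S\ref{sec:example} gives an example. The upper and lower bounds are proved in \S\ref{sec:upper} and \S\ref{sec:lower}. The modified rule is treated in \S\ref{sec:fix}, and \S\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\underline n=\{1,\dots,n\}$. For a set $S$ of integers, $S_{>k}=\{s\in S:s>k\}$, and $S_{\ge k}$ and $S_{<k}$ are defined likewise. The lists of the elements of $S$ in increasing and in decreasing order are denoted by $S^\uparrow$ and $S^\downarrow$. Pairs of real numbers are compared lexicographically.

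\subsection{Graph Theory}

Let $\mathcal G=(\V,\E,W)$ be a directed graph on $\V=\underline n$ without self-loops. A link $(i,j)\in\E$ has weight $w_{ij}>0$ and allows agent $i$ to follow agent $j$. The neighbor set of $i$ is $\N_i=\{j:(i,j)\in\E\}$.

A \emph{selection} is a family $A=(A_i)_{i\in\V}$ with $A_i\subseteq\N_i$, and $i$ \emph{follows} $j$ if $j\in A_i$. The \emph{full selection} has $A_i=\N_i$ for all $i$. Agent $j$ is \emph{upstream} of $i$ if $j=i$ or if a chain of agents, each following the next, leads from $i$ to $j$. A selection is \emph{acyclic} if no such chain is closed.

\subsection{Leader-follower Networks}

Each agent has a gain $\delta_i\ge0$ on a constant input $u$, and the leaders form the set $\V_{\rm L}=\{i:\delta_i>0\}$. Under a selection $A$, the states evolve according to
\begin{equation}\label{eq:dyn}
\dot x_i=-\sum_{j\in A_i}w_{ij}(x_i-x_j)-\delta_i(x_i-u),\qquad i\in\V.
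\end{equation}
The error $e=x-u\mathbf 1$ satisfies $\dot e=-L(A)e$, where the perturbed Laplacian $L(A)$ has diagonal entries
\[
d_i=\delta_i+\sum_{j\in A_i}w_{ij}.
\]
The eigenvalue of $L(A)$ with least real part is real. We denote it by $\lambda(A)$ and call it the \emph{convergence rate}. The \emph{optimal rate} $\lambda^*$ is the maximum of $\lambda(A)$ over all selections.

Following \cite{shao,pan}, the \emph{relative tempo} of two agents is
\[
\Lt(j,i)=\lim_{t\to\infty}\frac{|\dot x_j(t)|}{|\dot x_i(t)|}\in[0,\infty].
\]
Agent $j$ is \emph{slower} than $i$ if $\Lt(j,i)<1$. In particular, an agent that converges at a higher exponential rate is the slower one.

Suppose that $\mathcal G$ is strongly connected and has a leader. For the full selection, $\lambda(A)$ is positive and simple and has a positive eigenvector $v$ \cite[Lemma~1]{pan}. If the initial error has a nonzero component along this mode, then $\Lt(j,i)=v_j/v_i$ \cite[Theorem~3]{pan}.

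We study Algorithm~\ref{alg:fsn}. Its first output $A^1$ is the FSN network of \cite{pan}. We call $A^\nu$ the selection of \emph{round} $\nu$.

\begin{algorithm}[h]
\caption{Repeated Neighbor Selection.}\label{alg:fsn}
\begin{algorithmic}[1]
\State let $A^0$ be the full selection
\For{$\nu=0,1,2,\dots$}
\State run \eqref{eq:dyn} under $A^\nu$; each agent $i$ observes $\Lt(j,i)$ for all $j\in\N_i$
\State each agent $i$ sets $A_i^{\nu+1}=\{j\in\N_i:\Lt(j,i)<1\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{A Motivational Example}\label{sec:example}

If all weights and all leader gains equal one, a single round is optimal. Indeed, $L(A)\mathbf 1\le\mathbf 1$ gives $\lambda(A)\le1$ for every selection, while the FSN network is acyclic with all $d_i\ge1$.

Unequal weights change the picture. Table~\ref{tab} describes the seven-agent network of \S\ref{sec:lower}, whose leader is agent $7$. In each round, every agent follows those of its neighbors that are listed before it. Agent $5$ has a weak link to the leader and a strong link to agent $6$. Agent $6$ in turn has a strong link to the leader. The rate would rise from $1$ to $K$ if agent $5$ followed agent $6$. But each time agent $6$ passes some of the agents that hold it back, another one gets ahead of it, and it escapes only after eleven rounds. Meanwhile, agents $4$ and $3$ count in binary, where a bit is set if its agent is listed before agent $2$ and agent $2$ is listed before agent $6$. Rounds $1$, $3$, $6$ and $8$ show the values $00$, $01$, $10$ and $11$.

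\begin{table}[h]
\centering
\begin{tabular}{clc|clc}
round & order & rate & round & order & rate\\\hline
1 & 7 5 2 3 4 6 1 & 1 & 7 & 7 5 4 3 1 6 2 & 1\\
2 & 7 5 3 1 4 6 2 & 1 & 8 & 7 5 4 3 2 6 1 & 1\\
3 & 7 5 3 2 4 6 1 & 1 & 9 & 7 5 4 3 6 2 1 & 1\\
4 & 7 5 3 4 6 2 1 & 1 & 10 & 7 5 4 6 3 2 1 & 1\\
5 & 7 5 4 1 2 6 3 & 1 & 11 & 7 5 6 4 3 2 1 & 1\\
6 & 7 5 4 2 3 6 1 & 1 & 12 & 7 6 5 4 3 2 1 & $K$
\end{tabular}
\caption{Algorithm~\ref{alg:fsn} on the network of \S\ref{sec:lower} with $n=7$.}\label{tab}
\end{table}

We make the following assumptions.

\medskip\noindent\textbf{Assumption 1.} The graph $\mathcal G$ is strongly connected and $\V_{\rm L}\neq\emptyset$.

\medskip\noindent\textbf{Assumption 2 (generic weights).} If $i\ne j$, then no positive number is both a value of $d_i$ under some selection and a value of $d_j$ under some selection.

\medskip\noindent\textbf{Assumption 3 (generic states).} At the start of each round, the error has a nonzero component along the eigenvector of every simple real eigenvalue of the current perturbed Laplacian.

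\medskip
For fixed links and leaders, Assumption 2 excludes finitely many hyperplanes of weights and gains. Assumption 3 excludes finitely many hyperplanes of states.

\section{An Upper Bound on the Number of Rounds}\label{sec:upper}

Assumptions 1--3 are in force throughout this section. We first compute the relative tempo on acyclic networks, and then show that it improves from round to round.

\subsection{Relative Tempo on Reduced Networks}

\begin{defn}
A selection is \emph{admissible} if it is acyclic and all $d_i$ are positive. For such a selection, let $r_i$ be the least value of $d_j$ over the agents $j$ upstream of $i$. Put $v_i=1$ if $d_i=r_i$, and otherwise define $v_i$ recursively by
\begin{equation}\label{eq:amp}
(d_i-r_i)v_i=\sum_{j\in A_i,\ r_j=r_i}w_{ij}v_j.
\end{equation}
The \emph{label} of agent $i$ is the pair $\tau_i=(-r_i,v_i)$.
\end{defn}

Under an admissible selection, an agent that follows nobody is a leader. Hence the input reaches every agent.

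\begin{lem}\label{lem:tempo}
Let $A$ be admissible. Then $\lambda(A)=\min_ir_i$, all $v_i$ are positive, and $\Lt(j,i)$ equals $0$, $v_j/v_i$ or $\infty$ according as $r_j>r_i$, $r_j=r_i$ or $r_j<r_i$. In particular, $j$ is slower than $i$ if and only if $\tau_j<\tau_i$.
\end{lem}

\begin{proof}
The matrix $L(A)$ is triangular in a topological order. Its eigenvalues $d_s$ are distinct by Assumption 2. The eigenvector $\varphi^s$ for $d_s$, normalized by $\varphi^s_s=1$, vanishes at $i$ unless $s$ is upstream of $i$.

Fix $i$, and let $s$ be the agent with $d_s=r_i$. Every $j\in A_i$ has $r_j\ge r_i$, with equality exactly when $s$ is upstream of $j$. So for $i\ne s$, row $i$ of the eigenvalue equation is \eqref{eq:amp}, and the sum there is nonempty. By induction, $\varphi^s_i=v_i>0$. All other modes present at $i$ decay faster. By Assumption 3, $|\dot x_i(t)|\sim\beta_sv_ie^{-r_it}$ with a constant $\beta_s>0$ that depends only on $s$. The claims follow.
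\end{proof}

For an admissible $A$ and a set $T\subseteq\N_i$, define
\[
F_i(T)=\delta_i+\sum_{j\in T}w_{ij}\bigl(1-\Lt(j,i)\bigr)\in[-\infty,\infty),
\]
where the tempos are those of $A$. A neighbor contributes a positive, zero or negative term according as its label is smaller than, equal to or larger than $\tau_i$. By \eqref{eq:amp} and Lemma~\ref{lem:tempo}, $F_i(A_i)=r_i$. In what follows, primes mark the quantities of a second selection $A'$.

\begin{lem}\label{lem:compare}
Let $A$ and $A'$ be admissible, and let $i\in\V$.
\begin{enumerate}
\item[(a)] If $F_i(A'_i)\ge r_i$ and $\tau'_j\le\tau_j$ for all $j\in A'_i$, then $\tau'_i\le\tau_i$.
\item[(b)] If $F_i(A'_i)\le r_i$ and $\tau'_j\ge\tau_j$ for all $j\in A'_i$, then $\tau'_i\ge\tau_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $C=\{j\in A'_i:r_j=r_i\}$ and $C'=\{j\in A'_i:r'_j=r_i\}$. If $r_j\ge r_i$ for all $j\in A'_i$, then
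\begin{equation}\label{eq:F}
v_i\bigl(F_i(A'_i)-r_i\bigr)=(d'_i-r_i)v_i-\sum_{j\in C}w_{ij}v_j.
\end{equation}
Also, if $d'_i=r'_i=r_i$, then $d_i=r_i$ by Assumption 2, so $v_i=v'_i=1$ and $\tau'_i=\tau_i$.

(a) Since $F_i(A'_i)$ is finite, $r'_j\ge r_j\ge r_i$ for all $j\in A'_i$. By \eqref{eq:F}, $d'_i\ge r_i$. Hence $r'_i\ge r_i$, and only the case $d'_i>r'_i=r_i$ remains. In this case $C'\subseteq C$, and $v'_j\le v_j$ on $C'$. Therefore
\[
(d'_i-r_i)v'_i=\sum_{j\in C'}w_{ij}v'_j\le\sum_{j\in C}w_{ij}v_j\le(d'_i-r_i)v_i.
\]

(b) We may assume that $r'_i\ge r_i$. Then $d'_i\ge r_i$, and $r_j\ge r'_j\ge r'_i\ge r_i$ for all $j\in A'_i$. If $d'_i=r_i$, then $r'_i=r_i$ and the labels are equal. Otherwise $C\ne\emptyset$ by \eqref{eq:F}, which forces $r'_i=r_i$. Moreover $C\subseteq C'$, and $v'_j\ge v_j$ on $C$. Therefore
\[
(d'_i-r_i)v'_i=\sum_{j\in C'}w_{ij}v'_j\ge\sum_{j\in C}w_{ij}v_j\ge(d'_i-r_i)v_i.\qedhere
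\]
\end{proof}

\subsection{Reachability Analysis}

\begin{lem}\label{lem:mono}
The selection $A^1$ is admissible. Furthermore, let $A$ be admissible, and suppose that each $A'_i$ consists of neighbors slower than $i$ under $A$ and satisfies $F_i(A'_i)\ge r_i$. Then $A'$ is admissible and $\tau'_i\le\tau_i$ for all $i$.
\end{lem}

\begin{proof}
Let $v$ be the positive eigenvector of the full network. Under $A^1$, agents follow only agents with smaller entries of $v$, so $A^1$ is acyclic. Its diagonal entries satisfy
\[
d_i\ge\delta_i+\sum_{j\in\N_i}w_{ij}(1-v_j/v_i)=\lambda(A^0)>0.
\]
Similarly, $A'$ is acyclic and $d'_i\ge F_i(A'_i)\ge r_i>0$. The inequality between the labels follows from Lemma~\ref{lem:compare}(a), by induction along a topological order of $A'$.
\end{proof}

The set of all slower neighbors maximizes $F_i$. Hence every $A^\nu$ with $\nu\ge1$ is admissible, and its labels satisfy $\tau^{\nu+1}_i\le\tau^\nu_i$.

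\subsection{Convergence Rate Analysis}

\begin{defn}
A set $S\subseteq\V$ is \emph{settled} under an admissible selection $A$ if the following holds for each $i\in S$. The set $A_i$ is contained in $S$, it contains every $j\in\N_i\cap S$ with $\tau_j<\tau_i$, and it contains no $j$ with $\tau_j>\tau_i$.
\end{defn}

\begin{lem}\label{lem:settled}
Let $S$ be settled under $A$.
\begin{enumerate}
\item[(a)] If $A'$ is admissible and $A'_i\subseteq S$ for all $i\in S$, then $\tau'_i\ge\tau_i$ on $S$. In particular, if $S$ is also settled under $A'$, then $\tau'_i=\tau_i$ on $S$.
\item[(b)] If $S=\V$, then $\lambda(A)=\lambda^*$.
\end{enumerate}
\end{lem}

\begin{proof}
For $i\in S$, the set $A_i$ maximizes $F_i$ over the subsets of $\N_i\cap S$, and the maximum is $r_i$. Part (a) therefore follows from Lemma~\ref{lem:compare}(b), by induction along a topological order of $A'$.

For (b), let $r=\lambda(A)$. Put $z_i=v_i$ if $r_i=r$, and $z_i=0$ otherwise. Let $A'$ be any selection, acyclic or not. If $r_i=r$, then $[L(A')z]_i=z_iF_i(A'_i)\le rz_i$. Otherwise $[L(A')z]_i\le0=rz_i$. For large $\beta$, the nonnegative matrix $M=\beta I-L(A')$ thus satisfies $Mz\ge(\beta-r)z$, where $z\ge0$ and $z\ne0$. This implies that the spectral radius of $M$ is at least $\beta-r$ \cite[Theorem~8.3.2]{horn}. That is, $\lambda(A')\le r$.
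\end{proof}

The labels on a settled set thus depend only on the set. This is what reduces the count from orderings to subsets.

\begin{thm}[Upper bound]\label{thm:upper}
Under Assumptions 1--3, let $\nu_0=2^n-2^{n-|\V_{\rm L}|}$. Then Algorithm~\ref{alg:fsn} satisfies $\lambda(A^\nu)=\lambda^*$ for all $\nu\ge\nu_0$, and $A^\nu$ is constant for $\nu>\nu_0$. With one leader, $\nu_0=2^{n-1}$.
\end{thm}

\begin{proof}
Let $\tau^0$ stand for the positive eigenvector of the full network. For $\nu\ge1$, list the agents by increasing $\tau^{\nu-1}$, and break ties by \emph{decreasing} $\tau^\nu$. Let $S^\nu$ be the set of agents in the longest initial segment of this list along which $\tau^\nu$ is nondecreasing. The first agent of the list follows nobody under $A^\nu$, so $S^\nu$ contains a leader.

We claim that $S^\nu$ is settled under $A^\nu$. Let $i\in S^\nu$. If $j\in A^\nu_i$, then $j$ precedes $i$ in the list, so $j\in S^\nu$ and $\tau^\nu_j\le\tau^\nu_i$. Conversely, let $j\in\N_i\cap S^\nu$ with $\tau^\nu_j<\tau^\nu_i$. Then $j$ precedes $i$, and by the tie-breaking rule the two are not tied. Hence $\tau^{\nu-1}_j<\tau^{\nu-1}_i$ and $j\in A^\nu_i$. This proves the claim.

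Next, a proper subset of $\V$ occurs at most once among the sets $S^\nu$. Suppose that $S^\nu=S^\mu=S\ne\V$ with $\nu<\mu$. In the list of round $\nu$, let $j$ be the last agent of $S$ and let $i$ be the next agent. Then $\tau^\nu_i<\tau^\nu_j$. By Lemmas~\ref{lem:mono} and~\ref{lem:settled}(a),
\[
\tau_i^{\mu-1}\le\tau_i^\nu<\tau_j^\nu=\tau_j^\mu\le\tau_j^{\mu-1}.
\]
So $i\notin S$ precedes $j\in S$ in the list of round $\mu$, which is a contradiction.

Exactly $\nu_0$ subsets of $\V$ contain a leader, and $\V$ is one of them. Hence $S^\nu=\V$ for some $\nu\le\nu_0$. By Lemma~\ref{lem:settled}, this round has the optimal rate, and its labels are the least possible. The labels therefore never change again, and they determine both the rate and the next selection.
\end{proof}

\begin{rem}\label{rem:star}
Denote the final labels by $\tau^*$ and the final selection by $A^*$. Then $A^*_i=\{j\in\N_i:\tau^*_j<\tau^*_i\}$, and every admissible selection has $\tau_i\ge\tau^*_i$ for all $i$.
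\end{rem}

\section{A Matching Lower Bound}\label{sec:lower}

In this section we construct a network on which Algorithm~\ref{alg:fsn} counts in binary. Assumption 3 remains in force. Assumption 2 is not used in the analysis and is restored in Corollary~\ref{cor}.

\subsection{Construction of the Network}

Fix integers $n\ge5$ and $K\ge2$. Let $m=n-2$ and $J=\underline{m+1}$. Let $\ep>0$ be small, and put $\eta=\ep^{2m+1}$. For $j\in J\setminus\{m\}$ and $l\in\underline m\setminus\{j-1,j\}$, there is a link $(j,l)$. With
\begin{equation}\label{eq:a}
a_{jl}=\begin{cases}
\ep^{2l}(1+\ep)^{-jl},&l>j\quad\text{(a \emph{light} link)},\\
\eta^{-j(j-1-l)},&l\le j-2\quad\text{(a \emph{heavy} link)},
\end{cases}
\end{equation}
its weight is
\[
w_{jl}=\frac{a_{jl}}{(m-j)\eta}\quad(j<m),\qquad w_{m+1,l}=\frac{(K-1)a_{m+1,l}}{\eta}.
\]
Note that none of these links is of the form $(j,j-1)$. There are four further links, and agent $n$ is the only leader:
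\[
w_{mn}=w_{nm}=1,\qquad w_{m,m+1}=w_{m+1,n}=K,\qquad\delta_n=1/\ep.
\]
The graph is strongly connected.

Throughout this section, the constants implied by $O(\cdot)$ are bounded by a fixed polynomial in $n$ and $K$. They do not accumulate, because the inductions below pass on only signs and orderings. We take $\ep=(nK)^{-C}$ for a sufficiently large absolute integer constant $C$. Every light link satisfies $a_{jl}=(1+O(\ep))\ep^{2l}$. In particular, $w_{jm}>K$ for all $j<m$.

A \emph{ranking} is a list of the agents of $J$ that starts with $m$. It induces the selection in which the leader follows nobody, and each agent of $J$ follows those of its neighbors that are the leader or precede it. This selection is acyclic, with $d_m=1$ and $d_j\ge K$ for all $j\ne m$. Its rate is therefore $1$.

For a selection $A$, write $B_j=A_j\cap J$. We call $A$ \emph{regular} if it is the full selection, or if it is induced by a ranking and $B_{m+1}\neq\emptyset$. In both cases $\lambda=\lambda(A)$ is a simple eigenvalue, and its eigenvector $v$ is positive on $J$. In the second case this holds because $m$ is upstream of every agent of $J$, and moreover $v_n=0$. Normalize $v_m=1$ and define the \emph{heights}
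\[
h_j=(v_j-1)/\eta,\qquad j\in J.
\]
Thus $h_m=0$. For $j\in J\setminus\{m\}$, put $D_j=\sum_{l\in B_j}a_{jl}$.

\begin{lem}\label{lem:normal}
Let $A$ be regular. For each $j\in J\setminus\{m\}$, we have $h_j=O(\ep^{-2m})$ and
\begin{equation}\label{eq:row}
\sum_{l\in B_j}a_{jl}(h_j-h_l)=\gamma_j,\qquad\text{where }\gamma_j=m-j+O(\ep).
\end{equation}
If the heights are distinct and $h_m$ is the least of them, then the next selection of Algorithm~\ref{alg:fsn} is induced by listing $J$ in order of increasing height.
\end{lem}

\begin{proof}
The rows of $L(A)v=\lambda v$ give the equation in \eqref{eq:row} with
\[
\gamma_j=(m-j)\lambda v_j\quad(j<m),\qquad
\gamma_{m+1}=\frac{\lambda v_{m+1}-K(v_{m+1}-v_n)}{K-1}.
\]
For the full selection, row $m$ reads $\lambda=1-v_n+K(1-v_{m+1})<K+1$, and row $n$ gives $v_n=1/(\delta_n+1-\lambda)=O(\ep)$. For a ranking, $\lambda=1$ and $v_n=0$.

Let $j<m$ maximize $|h_j|$ among the agents $1,\dots,m-1$. Since $B_j\subseteq\underline m$, no two terms on the left of \eqref{eq:row} have opposite signs. Since $m\in B_j$, it follows that
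\[
a_{jm}|h_j|\le|\gamma_j|=O(1+\eta|h_j|).
\]
As $\eta=O(\ep a_{jm})$, we get $h_j=O(\ep^{-2m})$. The same bound for $h_{m+1}$ follows from its own row, because $D_{m+1}\ge1$. Hence $v_j=1+O(\ep)$ on $J$. Consequently $\lambda=1+O(\ep)$ and $\gamma_j=m-j+O(\ep)$.

Finally, $\Lt(j,i)=v_j/v_i$ for $i\in J$ by Assumption 3. The leader is slower than every agent of $J$, since $v_n=O(\ep)$. This gives the last claim.
\end{proof}

We put $\gamma_m=0$. We shall often use \eqref{eq:row} centered at the height of another agent $p$:
\begin{equation}\label{eq:center}
D_j(h_j-h_p)=\gamma_j-\sum_{l\in B_j}a_{jl}(h_p-h_l).
\end{equation}

\subsection{Height Analysis}

An agent that uses only light links normally comes to rest well above the agents it follows. An agent that uses a heavy link is held just below the agent of least index that it follows. The next two lemmas make this precise.

\begin{lem}[Resting agents]\label{lem:rest}
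Consider a regular selection induced by a ranking, and let $s<p\le m$. Suppose that $l>p$ and $h_l<h_p$ for all $l\in B_p$. Suppose also that $B_s$ is the disjoint union of $B_p$, $\{p\}$ and a set $U\subseteq\{p+1,\dots,m\}$ with $\sum_{l\in U}a_{sl}|h_l-h_p|=O(\ep)$. Then
\[
h_s-h_p=\bigl(p-s+O(\ep)\bigr)\ep^{-2p}.
\]
\end{lem}

\begin{proof}
We have $D_s=(1+O(\ep))\ep^{2p}$. The differences $h_p-h_l$ with $l\in B_p$ are positive, and $a_{sl}=(1+O(\ep))a_{pl}$. Hence $\sum_{l\in B_p}a_{sl}(h_p-h_l)=(1+O(\ep))\gamma_p$. Now apply \eqref{eq:center}.
\end{proof}

Call a set $T$ with $m\in T\subseteq\underline m$ a \emph{stack} if $B_s=T_{>s}$ for all $s\in T$. By downward induction, Lemma~\ref{lem:rest} applies with $U=\emptyset$ to any two consecutive elements $s<p$ of a stack. In particular, the heights increase along $T^\downarrow$, with gaps greater than $1$.

\begin{lem}[Held agents]\label{lem:hold}
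Consider a regular selection. Let $k<q\le m$ and $U\subseteq J_{>q}\setminus\{m\}$. Suppose that each $j\in U$ follows $k$, follows no other agent of index less than $q$, and follows $q$ unless $j=q+1$.
\begin{enumerate}
\item[(a)] For all $j\in U$, $h_j=h_k+O(\ep)$.
\item[(b)] Suppose also that $h_k-h_q\ge1$ and that, if $q+1\in U$,
\begin{equation}\label{eq:pull}
\sum_{l\in B_{q+1}\setminus U}a_{q+1,l}(h_k-h_l)\ge m-q-\tfrac12.
\end{equation}
Then the heights increase along $U^\uparrow$ and are less than $h_k$.
\item[(c)] Condition \eqref{eq:pull} holds if $h_k\ge h_q$, $q$ is the least element of a stack $T$, and $B_{q+1}\setminus U=\{k\}\cup T_{>q}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $j\in U$ and $\sigma=\eta^{-j(j-1-q)}\ge1$. By \eqref{eq:a}, $a_{jk}=\sigma\eta^{-j(q-k)}$, and $a_{jl}\le\sigma$ for all other $l\in B_j$. Hence $D_j=(1+O(\ep))a_{jk}$, and \eqref{eq:center} gives
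\begin{equation}\label{eq:P}
h_k-h_j=(1+O(\ep))\,\eta^{j(q-k)}P_j,\qquad
P_j=\frac1\sigma\Bigl(\sum_{l\in B_j}a_{jl}(h_k-h_l)-\gamma_j\Bigr).
\end{equation}
The term $l=k$ vanishes, so $P_j=O(\ep^{-2m})$. Since $\eta\ep^{-2m}=\ep$, this proves (a).

For (b), first let $j\ge q+2$. Then $a_{jq}=\sigma\ge1/\eta$, and $a_{jl}\le\eta\sigma$ for $l\in B_j\setminus\{k,q\}$. So $P_j=h_k-h_q+O(\ep)$. Next let $j=q+1$. Then $\sigma=1$, and the terms with $l\in U$ contribute $O(\ep)$ by (a). So $P_j\ge\frac12-O(\ep)$ by \eqref{eq:pull}. In both cases $P_j\ge\frac13$, and thus $h_j<h_k$. For $j<j'$ in $U$, \eqref{eq:P} now gives
\[
\frac{h_k-h_{j'}}{h_k-h_j}=O(\eta\ep^{-2m})=O(\ep),
\]
so $h_j<h_{j'}$.

For (c), the sum in \eqref{eq:pull} is at least $\sum_{l\in T_{>q}}a_{q+1,l}(h_q-h_l)=(1+O(\ep))\gamma_q=m-q+O(\ep)$.
\end{proof}

\subsection{The Binary Counter}

A state of the counter is a set $S$ with $\{1,2,m\}\subseteq S\subseteq\underline m$. Its bits are the agents $3,\dots,m-1$, and agent $3$ is the least significant. Let $H=J\setminus S$, which contains $m+1$, and let $i=\min H$. Thus $i\ge3$. Define the rankings
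\begin{align*}
X(S,k)&=\bigl(S_{\ge k}^\downarrow,\ H^\uparrow,\ S_{<k}^\downarrow\bigr)&&(2\le k\le i-1),\\
Y(S)&=\bigl(S_{>i}^\downarrow,\ i,\ 1,2,\dots,i-2,\ H_{>i}^\uparrow,\ i-1\bigr)&&(i<m).
\end{align*}
For $i<m$, let $S^+=S_{>i}\cup\{1,2,i\}$. This is the binary successor of $S$. We identify a ranking with the selection it induces, and write $\to$ for one step of Algorithm~\ref{alg:fsn}.

\begin{lem}\label{lem:steps}
The following transitions hold.
\begin{enumerate}
\item[(a)] $A^0\to X(\{1,2,m\},2)$.
\item[(b)] $X(S,k)\to X(S,k+1)$ if $k\le i-2$.
\item[(c)] $X(S,i-1)\to Y(S)$ if $i<m$.
\item[(d)] $Y(S)\to X(S^+,2)$ if $i<m$.
\end{enumerate}
\end{lem}

\begin{proof}
Each selection on the left of an arrow is regular. By Lemma~\ref{lem:normal}, it suffices to order its heights.

\emph{(a) The start.} Let $U=J\setminus\{1,2,m\}$. Lemma~\ref{lem:hold}(a), with $k=1$ and $q=2$, gives $h_j=h_1+O(\ep)$ on $U$. Put $\Delta=h_1-h_2$ and $y=\ep^{2m}h_1=O(1)$. The rows of agents $1$ and $2$ become
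\[
a_{12}\Delta+y=m-1+O(\ep),\qquad y-D_2\Delta=m-2+O(\ep).
\]
The first equation gives $\Delta=O(\ep^{-4})$. Since $D_2=O(\ep^6)$, the second gives $y=m-2+O(\ep)$. Hence $\Delta=(1+O(\ep))\ep^{-4}$, and $h_2>0$ because $m\ge3$. If $3\in U$, the sum in \eqref{eq:pull} is $a_{3m}h_1=m-2+O(\ep)$. So Lemma~\ref{lem:hold}(b) applies, and the order of the heights is $(m,2,U^\uparrow,1)$.

\emph{(b) The held agents pass one more agent.} Here $k+1\in S$, and both $T=S_{\ge k+1}$ and $T\cup\{k\}$ are stacks. In particular, $h_k-h_{k+1}>1$. Apply Lemma~\ref{lem:hold} with $q=k+1$ and $U=H$. Its hypotheses hold: the agents of index less than $k$ come after $H$, and if $k+2\in H$, then $B_{k+2}=\{k\}\cup T_{>q}$. So the agents of $H$ lie in increasing order within $O(\ep)$ below $h_k$.

Now apply Lemma~\ref{lem:rest} to $(s,p)=(k-1,k)$ with $U=H\setminus\{m+1\}$. Then apply it successively to $(s,s+1)$ for $s=k-2,\dots,1$ with $U=\emptyset$. This gives $h_k<h_{k-1}<\dots<h_1$. The order is $X(S,k+1)$.

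\emph{(c) Agent $i$ is released, and the agents $1,\dots,i-2$ reverse their order.} Since $i-1$ is not a neighbor of $i$, we have $B_i=B_{i-1}=S_{>i}$. So $T=S_{>i}\cup\{i\}$ and $S_{>i}\cup\{i-1\}$ are both stacks. Let $p=\min S_{>i}$. Applying Lemma~\ref{lem:rest} to $(i,p)$ and to $(i-1,p)$ gives
\[
G:=h_{i-1}-h_i=(1+O(\ep))\ep^{-2p},\qquad Q:=\ep^{2i}G\ge\tfrac12\ep^{-2}.
\]
Lemma~\ref{lem:hold} applies with $k=i-1$, $q=i$ and $U=H_{>i}$, because $B_{i+1}=\{i-1\}\cup S_{>i}$ if $i+1\in H$. So the agents of $H_{>i}$ lie in increasing order within $O(\ep)$ below $h_{i-1}$.

It remains to place the agents $s\le i-2$, for which $B_s=\{s+1,\dots,m\}$. For each of them,
\begin{equation}\label{eq:Q}
\sum_{l=i}^ma_{sl}(h_{i-1}-h_l)=(1+O(\ep))Q.
\end{equation}
Indeed, the term $l=i$ is $(1+O(\ep))Q$, the terms with $l\in S_{>i}$ sum to $(1+O(\ep))\gamma_{i-1}=O(1)$, and the remaining terms are $O(\ep)$.

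Let $\mu=\max_{s\le i-2}|h_s-h_{i-1}|$. Apply \eqref{eq:center}, centered at $i-1$, to an agent $s$ that attains this maximum. By \eqref{eq:Q},
\[
D_s\mu\le\mu\sum_{s<l\le i-2}a_{sl}+O(Q).
\]
Thus $a_{s,i-1}\mu=O(Q)$, that is, $\mu=O(\ep^2G)$. In particular, $h_s>h_i$ for all $s\le i-2$.

We now show by downward induction that $h_s\le h_{s+1}-1$ for $s=i-2,\dots,1$. Note that $D_s\le1$. For $s=i-2$, \eqref{eq:center} and \eqref{eq:Q} give
\[
D_s(h_s-h_{i-1})=\gamma_s-(1+O(\ep))Q\le-1.
\]
For $s<i-2$, put $\kappa=1+\ep$ and $t_l=a_{s+1,l}(h_{s+1}-h_l)$ for $s+2\le l\le m$. Then $\sum_lt_l=\gamma_{s+1}$ and $a_{sl}=\kappa^la_{s+1,l}$. Centering \eqref{eq:center} at $s+1$ gives
\[
D_s(h_s-h_{s+1})=\gamma_s-\kappa^{i-1}\gamma_{s+1}-\sum_{l=s+2}^m(\kappa^l-\kappa^{i-1})t_l.
\]
The terms of the last sum are of four kinds.
\begin{itemize}
\item For $l\le i-1$, we have $t_l<0$ by induction, so the term is nonnegative.
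\item For $l\in S_{>i}$, we have $h_{s+1}>h_i>h_l$, so the term is positive.
\item For $l\in H_{>i}$, we have $|h_{s+1}-h_l|=O(\ep^2G)$, so the term is $O(\ep^4Q)$.
\item For $l=i$, the term is $(1+O(\ep))\ep Q$.
\end{itemize}
Since $\ep Q\ge1/(2\ep)$, it follows that $D_s(h_s-h_{s+1})\le O(1)-\frac12\ep Q\le-1$. This completes the induction, and the order is $Y(S)$.

\emph{(d) Agent $1$ captures the lower bits.} Let $T=S_{>i}\cup\{i\}$ and $U=J\setminus(T\cup\{1,2\})$. Both $T$ and $T\cup\{1\}$ are stacks, so
\[
h_1-h_i=(i-1+O(\ep))\ep^{-2i}.
\]
We claim that $h_2-h_i=(i-2+O(\ep))\ep^{-2i}$, and that the agents of $U$ lie in increasing order within $O(\ep)$ below $h_1$.

Suppose first that $i\ge4$. Then agents $1$ and $2$ precede all of $U$. Agent $1$ is not a neighbor of agent $2$, so $T\cup\{2\}$ is a stack, which gives the formula for $h_2$. Moreover $B_3\setminus U=\{1\}\cup T$. So Lemma~\ref{lem:hold} applies with $k=1$, $q=2$ and the stack $T\cup\{2\}$.

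Suppose next that $i=3$. Then $U=H_{>3}$ and agent $2$ is last. If $4\in U$, then $B_4=\{1\}\cup T_{>3}$. So Lemma~\ref{lem:hold} applies with $k=1$, $q=3$ and the stack $T$. For $l\in U\setminus\{m+1\}$, we then have $a_{2l}|h_l-h_3|=O(\ep^8\ep^{-6})$. Lemma~\ref{lem:rest}, with $(s,p)=(2,3)$ and the set $U\setminus\{m+1\}$, gives the formula for $h_2$.

In both cases the order is $(T^\downarrow,2,U^\uparrow,1)=X(S^+,2)$.
\end{proof}

\subsection{Convergence Rate Analysis}

\begin{thm}[Lower bound]\label{thm:lower}
For all integers $n\ge5$ and $K\ge2$, there is a strongly connected network with $n$ agents and one leader, whose weights and gain are rational numbers of $O(n^3\log(nK))$ bits, such that $\lambda^*\ge K$ and, under Assumption 3, Algorithm~\ref{alg:fsn} satisfies
\[
\lambda(A^\nu)=1\qquad\text{for all }1\le\nu<3\cdot2^{n-5}.
\]
\end{thm}

\begin{proof}
Take the network constructed above. The exponents in its weights are $O(n^3)$, which gives the bit length. Consider the selection in which the leader follows nobody, $m+1$ follows the leader, $m$ follows $m+1$, and all other agents follow $m$. It is acyclic with all $d_j\ge K$, so $\lambda^*\ge K$.

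By Lemma~\ref{lem:steps}, the algorithm visits all counter states in binary order. For $3\le i\le m-1$, there are $2^{m-1-i}$ states with $\min H=i$. Each occupies $i-1$ rounds, namely $X(S,2),\dots,X(S,i-1)$ and $Y(S)$. The last state $S=\underline m$ has $i=m+1$ and occupies the $m-1$ rounds $X(S,2),\dots,X(S,m)$. The total is
\[
\sum_{i=3}^{m-1}(i-1)2^{m-1-i}+m-1=3\cdot2^{m-3}-1=3\cdot2^{n-5}-1.
\]
Each of these selections is induced by a ranking and therefore has rate $1$.
\end{proof}

\begin{cor}\label{cor}
Let $R(n)$ be the worst case, over networks with $n\ge5$ agents and one leader that satisfy Assumptions 1--3, of the first round in which Algorithm~\ref{alg:fsn} attains the optimal rate. Then
\[
3\cdot2^{n-5}\le R(n)\le2^{n-1}.
\]
With any number of leaders allowed, the worst case is still $\Theta(2^n)$.
\end{cor}

\begin{proof}
The upper bounds are given by Theorem~\ref{thm:upper}. The run in Theorem~\ref{thm:lower} is determined by finitely many strict inequalities between entries of eigenvectors of simple eigenvalues. It is therefore unchanged by a sufficiently small perturbation of the nonzero weights and of $\delta_n$, and its rates remain below $\lambda^*$. Almost every such perturbation satisfies Assumption 2.
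\end{proof}

\begin{rem}
The slow networks thus form a set of weights with nonempty interior. Theorem~\ref{thm:lower} also shows that the agents cannot safely stop when the rate ceases to improve. The rate can be exactly constant for exponentially many rounds and still be short of the optimum by a factor $K$.
\end{rem}

\section{An Extension to Selection in Linearly Many Rounds}\label{sec:fix}

The counter works because an agent acquires a new heavy link in the same round in which it drops an old one. Algorithm~\ref{alg:fix} forbids this. It uses the same measurements as Algorithm~\ref{alg:fsn} and has the same first output, so it also extends the rule of \cite{pan}.

\begin{algorithm}[h]
\caption{Repeated Neighbor Selection without Exchanges.}\label{alg:fix}
\begin{algorithmic}[1]
\State let $A^0$ be the full selection
\For{$\nu=0,1,2,\dots$}
\State run \eqref{eq:dyn} under $A^\nu$; each agent $i$ forms $Z_i=\{j\in\N_i:\Lt(j,i)<1\}$
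\State each agent $i$ sets $A_i^{\nu+1}=Z_i$ if $A_i^\nu\subseteq Z_i$, and $A_i^{\nu+1}=A_i^\nu\cap Z_i$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:fix}
Under Assumptions 1--3, Algorithm~\ref{alg:fix} keeps every agent reachable from the input in every round, and $\lambda(A^\nu)=\lambda^*$ for all $\nu\ge2|\E|+n+1$.
\end{thm}

\begin{proof}
Each update either adds positive terms to $F_i$ or deletes nonpositive ones. By Lemma~\ref{lem:mono}, all selections after $A^0$ are admissible and their labels are nonincreasing. By Remark~\ref{rem:star}, a label that has reached its value in $\tau^*$ keeps it.

As in Dijkstra's algorithm \cite{dijkstra}, we treat the agents in increasing order of $\tau^*$. Suppose that in some round $\nu\ge1$, all agents before $i$ have their final labels. Then every $j\in A^*_i$ is slower than $i$ in round $\nu$ and in all later rounds, because its label is $\tau^*_j<\tau^*_i$.

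Call a round \emph{calm} if $A_i\subseteq Z_i$. After a round that is not calm, $A_i$ shrinks strictly. Hence some round $\mu$ with $\nu\le\mu\le\nu+|\N_i|$ is calm, and $A_i\supseteq A^*_i$ in all rounds after $\mu$. For the same reason, some round $\mu'$ with $\mu<\mu'\le\mu+1+|\N_i|$ is calm. In round $\mu'$, the set $A_i$ contains $A^*_i$ and consists of slower neighbors. Therefore $F_i(A^*_i)\le F_i(A_i)=r_i$. Lemma~\ref{lem:compare}(b), with $A'=A^*$, gives $\tau^*_i\ge\tau^{\mu'}_i$.

Thus agent $i$ has its final label by round $\nu+2|\N_i|+1$. Summing over the agents, all labels are final by round $2|\E|+n+1$. The labels determine the rate.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

This paper examined the repetition of the FSN rule on strongly connected, continuous-time leader-follower networks with generic weights and states. The process reaches the optimal convergence rate, and the worst-case number of rounds is $\Theta(2^n)$. The same measurements reach that rate within $2|\E|+n+1$ rounds once agents are prevented from exchanging links within a round.

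These bounds count rounds in which the limiting tempos are observed exactly. They do not bound the time or the precision needed for each observation. The lower bound uses asymmetric weights of very different magnitudes, and we have not determined whether it persists on undirected networks or for bounded weight ratios. The discrete-time model of \cite{pan} also remains to be treated.

\end{document}
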